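\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\Agree}{\mathit{Agree}}
\newcommand{\Disagree}{\mathit{Disagree}}

\title{Scoring Rules in Transitive Proxy Voting:\\ A Short Proof of Harding's Impossibility Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In transitive proxy voting, a voter may hand her vote to a proxy, who may hand it on in turn. Harding models the choice of proxy by a mechanism acting on partial preferences. She proves that, with three alternatives and at least 14 voters, no scoring rule is monotonic under both the addition and the deletion of pairwise comparisons, provided that the mechanism is preference monotonic and independent of irrelevant proxies.

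This paper makes two contributions. First, it gives a short, self-contained proof of Harding's theorem, based on one minimal partial order and one table of ballots. The proof works from 12 voters onwards, however ties and delegation cycles are resolved. Second, it shows that both assumptions on the mechanism can be dropped if voters on a delegation cycle are treated as direct voters casting their default votes.
\end{abstract}

\section{Introduction}

Transitive proxy voting, also known as liquid democracy, lets undecided voters rely on the judgement of others. In the model of \citet{Harding2022}, the proxies available to a voter depend on the opinions she already holds. A small change of opinion can therefore send her vote to someone with a very different ballot, and by giving the winner more support she may cause it to lose. Harding's impossibility theorem (her Theorem~3) shows that, with three alternatives and at least 14 voters, this can happen under every scoring rule, given two natural assumptions about proxy selection.

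This paper proves that theorem more simply. Two ideas replace the case analyses in the original argument.

\paragraph{Taking a Minimal Order.} A voter with no opinions may delegate to anyone, and a voter with a complete ranking may delegate to no one. So there is a minimal set of opinions which can cost her a proxy. Removing one comparison from this set can be made to reverse the ballot cast on her behalf.

\paragraph{Giving the Voter Two Followers.} A single ballot matters only in a very close election, where the tie-breaking rule gets in the way. If two other voters delegate to our voter, three ballots are reversed at once. This is enough to take one alternative from an outright win to an outright loss under all scoring rules simultaneously.

\medskip
Section~\ref{related} describes what is taken from earlier work. Sections~\ref{model} and~\ref{mechanisms} recall the model and the assumptions about proxy selection. Section~\ref{votes} proves the theorem for 12 or more voters. It then shows that the assumptions are unnecessary if delegation cycles are resolved by default votes.

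\section{Related Work}\label{related}

\subsection{The Original Proof}

The model and the axioms are those of \citet{Harding2022}, which builds on \citet{Harding2019}. I know of no later proof of the theorem. Harding first shows, in three cases, that a change in favour of an alternative $a$ can turn the ballot cast for a voter from $b\succ a\succ c$ into $c\succ a\succ b$ (her Lemma~4). She then constructs elections in which this change defeats $a$. That step uses six families of profiles, chosen according to the tie-breaking order, the parity of the electorate and the score vector.

I keep her pair of ballots, and her way of applying the axioms to two potential proxies who hold them. The minimal order replaces her three cases, and the followers allow one family of profiles to replace her six. None of her results is assumed.

\subsection{Scoring Rules and Default Votes}

With three alternatives, every scoring rule is a mixture of plurality and antiplurality \citep[see][]{Saari1999}. Using a single profile against all scoring rules is also a classical technique \citep[see][]{Fishburn1974}. Default votes were proposed as a remedy for delegation cycles by \citet{Christoff2017}. Harding uses both a cycle of default votes and a voter with many followers for a different purpose, in her result on single-peaked manipulation (her Theorem~6).

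\section{Recalling the Model}\label{model}

\subsection{Notation}

Let $N=\{1,\dots,n\}$ be the set of voters and $A$ a set of three alternatives. A \emph{partial order} is an irreflexive, transitive relation on $A$, regarded as a set of \emph{edges} $x\succ y$. A \emph{ballot} is a linear order on $A$, and $xyz$ abbreviates $x\succ y\succ z$.

A \emph{scoring rule} $f$ has weights $s_1\geq s_2\geq s_3$ with $s_1>s_3$. Given $n$ ballots, it awards an alternative $s_r$ points for each ballot ranking it in position $r$, and elects one alternative with the highest total. Ties may be broken in any way.

\subsection{Proxy Votes}

\begin{definition}[Proxy Mechanism]
A \emph{proxy mechanism} $g$ assigns to each profile $\bP=(P_1,\dots,P_n)$ of partial orders and each voter $i$ a set $g(\bP,i)\subseteq N$ of \emph{permitted proxies}, such that:
\begin{enumerate}
\item $g(\bP,i)=N\setminus\{i\}$ if $P_i=\emptyset$;
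\item $g(\bP,i)=\{i\}$ if $P_i$ is linear;
\item $i\notin g(\bP,i)$ if $P_i$ is not linear.
\end{enumerate}
\end{definition}

\noindent Besides $P_i$, voter $i$ submits a linear ranking $S_i$ of the voters and a \emph{default vote} $D_i$, which is a ballot extending $P_i$. If $g(\bP,i)\subseteq\{i\}$, she votes directly and casts $D_i$ (which equals $P_i$ when $P_i$ is linear). Otherwise she delegates to the member of $g(\bP,i)$ ranked highest by $S_i$. The ballot counted for her is that of the direct voter at the end of her chain of delegations. The winner is found by applying $f$ to the $n$ ballots counted.

This leaves open the treatment of delegation cycles. No cycle occurs in the proof of Theorem~\ref{main}, so I fix no convention until Section~\ref{cycles}.

\section{Properties of Proxy Mechanisms}\label{mechanisms}

\begin{definition}[Independence of Irrelevant Proxies (IIP)]
A mechanism $g$ satisfies \emph{IIP} if, for all voters $i$ and $j$, whether $j\in g(\bP,i)$ is determined by $P_i$ and $P_j$.
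\end{definition}

\noindent For partial orders $P$ and $Q$, let $\Agree(P,Q)=P\cap Q$, and let $\Disagree(P,Q)$ be the set of edges of $P$ whose reverses lie in $Q$.

\begin{definition}[Preference Monotonicity (PM)]
A mechanism $g$ satisfies \emph{PM} if, for every $\bP$, every $i$ and all $j,k\neq i$ with
\[
\Agree(P_i,P_j)\subseteq\Agree(P_i,P_k)
\quad\text{and}\quad
\Disagree(P_i,P_k)\subseteq\Disagree(P_i,P_j),
\]
$j\in g(\bP,i)$ implies $k\in g(\bP,i)$.
\end{definition}

\noindent Only the two extreme instances of PM will be needed. Among the voters other than $i$:
\begin{itemize}
\item[(i)] if someone who reverses every edge of $P_i$ is permitted, then everyone is;
\item[(ii)] if anyone is permitted, then so is everyone whose order contains $P_i$.
\end{itemize}

\section{Properties of Proxy Votes}\label{votes}

\subsection{Defining Monotonicity}

\begin{definition}[Proxy Vote Addition and Deletion Monotonicity]
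A pair $(f,g)$ satisfies \emph{PVAM} if a winner $a$ always remains the winner when one voter adds an edge $a\succ b$ to her partial order. It satisfies \emph{PVDM} if a winner $a$ always remains the winner when one voter deletes an edge $b\succ a$ from her partial order.
\end{definition}

\noindent Everything else that the voters submit is held fixed. I apply these axioms only when the old and new relations are both partial orders contained in the voter's default vote.

\subsection{The Impossibility Result: A Short Proof}

Harding's theorem is the case $n\geq14$ of the following statement.

\begin{theorem}\label{main}
Let $|A|=3$ and $n\geq12$. If $f$ is a scoring rule and $g$ is a proxy mechanism satisfying PM and IIP, then $(f,g)$ violates PVAM or PVDM.
\end{theorem}

The first lemma supplies the election, and the second picks the edge to be added or deleted.

\begin{lemma}\label{election}
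Let $A=\{a,b,c\}$ and $n\geq12$. There is a list $B$ of $n-3$ ballots, including $bac$ and $cab$, such that every scoring rule elects $a$ when three ballots $bac$ are added to $B$, and elects $c$ when three ballots $cab$ are added instead.
\end{lemma}

\begin{proof}
Put $p=\lfloor n/2\rfloor-1$ and $q=\lceil n/2\rceil-5$, so that $p\geq5$, $q\geq1$ and $q+2<p<q+5$. Let $B$ consist of one $bac$, two $cba$, $p$ copies of $acb$ and $q$ copies of $cab$. The first and last places are distributed as follows.
\[
\begin{array}{l|ccc|ccc}
 & \multicolumn{3}{c|}{B\text{ and three }bac} & \multicolumn{3}{c}{B\text{ and three }cab}\\
 & a & b & c & a & b & c\\ \hline
\text{first places} & p & 4 & q+2 & p & 1 & q+5\\
\text{last places} & 2 & p+q & 4 & 2 & p+q+3 & 1
\end{array}
\]
An alternative with $u$ first places and $v$ last places scores $ns_2+(s_1-s_2)u-(s_2-s_3)v$. The two differences are non-negative and not both zero. So an alternative with strictly the most first places and strictly the fewest last places wins outright. This is $a$ on the left and $c$ on the right.
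\end{proof}

\begin{lemma}\label{edge}
Every non-empty partial order $Q$ on three alternatives has a linear extension $L$ and an edge $e$ such that $Q\setminus\{e\}$ is a partial order and, with the alternatives suitably named,
\[
(L,e)=(cab,\ a\succ b)\qquad\text{or}\qquad(L,e)=(bac,\ b\succ a).
\]
\end{lemma}

\begin{proof}
Choose $L\supseteq Q$ so that the ends of some $e\in Q$ are adjacent in $L$. (If $Q$ has one edge, put the third alternative last. Otherwise any extension will do, as only one pair is non-adjacent.) One end of $e$ is in the middle of $L$; name it $a$, and name the other end $b$. Swapping $a$ and $b$ in $L$ gives a linear order $L'$, and $Q\setminus\{e\}=Q\cap L'$ is a partial order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Call a partial order $Q$ \emph{restrictive} if, in some profile with $P_1=Q$, some voter $h\neq1$ is not a permitted proxy for voter~1. Linear orders are restrictive and $\emptyset$ is not. Let $Q$ be a restrictive order which is minimal under inclusion, and take $L$, $e$ and the names $a,b,c$ from Lemma~\ref{edge}. Let $\overline L$ be the reverse of $L$, so that $\{L,\overline L\}=\{bac,cab\}$.

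In a profile witnessing that $Q$ is restrictive, change the order of some voter $j\notin\{1,h\}$ to $\overline L$. By IIP, $h$ is still not permitted, so by PM(i) neither is $j$. By IIP again,
\begin{equation}\label{excluded}
j\notin g(\bP,1)\quad\text{whenever }P_1=Q\text{ and }P_j=\overline L.
\end{equation}

Now construct a proxy vote. Two \emph{followers} outside $\{1,j\}$ submit $\emptyset$ and rank voter~1 first, so they always delegate to her. The other $n-3$ voters in $N\setminus\{1\}$ submit the ballots of the list $B$ from Lemma~\ref{election}, with $j$ submitting $\overline L$ and some voter $k$ submitting $L$. Voter~1 ranks $j$ first and $k$ second, and has default vote $L$. The remaining rankings and the followers' defaults are arbitrary.
\begin{itemize}
\item If voter~1 submits $Q\setminus\{e\}$, then $j$ is permitted, by minimality. So $\overline L$ is counted for her and her followers.
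\item If she submits $Q$, then $j$ is not permitted, by \eqref{excluded}. By PM(ii), she either delegates to $k$ or casts her default vote. So $L$ is counted for her and her followers.
\end{itemize}
If $(L,e)=(cab,\ a\succ b)$, adding $e$ thus turns three ballots from $bac$ into $cab$. If $(L,e)=(bac,\ b\succ a)$, deleting $e$ does so. By Lemma~\ref{election} the winner changes from $a$ to $c$, violating PVAM or PVDM respectively.
\end{proof}

\subsection{Dropping the Assumptions on the Mechanism}\label{cycles}

Harding suggests resolving cycles by what I call the \emph{default convention}: every voter on a delegation cycle becomes a direct voter and casts her default vote. I take this to mean that a chain of delegations entering a cycle ends at the first voter it meets there. Under this convention, the ballots of the other voters can be set through their defaults, which $g$ does not see.

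\begin{theorem}\label{free}
Let $|A|=3$ and $n\geq12$, and adopt the default convention. If $f$ is a scoring rule and $g$ is any proxy mechanism, then $(f,g)$ violates PVAM or PVDM.
\end{theorem}

\begin{proof}
Let every voter other than 1 submit $\emptyset$, and write $G(Q)=g((Q,\emptyset,\dots,\emptyset),1)$. Take a minimal $Q$ such that $G(Q)$ omits some voter $j\neq1$. As before, $Q$ exists and is non-empty, so Lemma~\ref{edge} provides $L$ and $e$. Pick $k\notin\{1,j\}$, taking $k\in G(Q)$ unless $G(Q)\subseteq\{1\}$. Voter~1 ranks $j$ first and $k$ second, and has default vote $L$.

Let two voters outside $\{1,j,k\}$ delegate to voter~1, and let the other $n-3$ voters in $N\setminus\{1\}$ delegate around a single cycle. These delegations are permitted because the voters concerned submit $\emptyset$. Give the voters on the cycle the ballots of $B$ as defaults, with $D_j=\overline L$ and $D_k=L$.

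On submitting $Q\setminus\{e\}$, voter~1 delegates to $j$, and $\overline L$ is counted for her and her followers. On submitting $Q$, she delegates to $k$ or votes directly, and $L$ is counted for them. The last paragraph of the proof of Theorem~\ref{main} now applies unchanged.
\end{proof}

\section{Conclusion}

This paper derived Harding's impossibility theorem from two facts about elections with three alternatives. Under PM and IIP, changing one edge in favour of $a$ can reverse a ballot which has $a$ in the middle. With at least 12 voters, reversing three such ballots can defeat $a$ under every scoring rule. Under the default convention, the first fact needs neither PM nor IIP, so no choice of proxy mechanism escapes the impossibility. I have not tried to determine the smallest electorate for which either theorem holds.

\end{document}
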